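\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,fancybox,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\e}{\mathrm e}
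\newcommand{\err}{\operatorname{err}}\newcommand{\Orth}{\operatorname{Orth}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\row}{\operatorname{row}}\newcommand{\col}{\operatorname{col}}

\title{Balancing Any Variance Profile: Near-Sharp Spectral Guarantees for Diagonal Scaling under Independent Continuous Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods such as MuonEq rescale the rows and columns of a matrix so that finite-step Newton--Schulz orthogonalization receives a better spectrum. We determine, up to logarithmic factors, what such a rescaling can guarantee for a matrix with independent entries. We assume that each entry is zero or, after division by its own scale, has second moment at most one and density at most $\gamma/(1+x^2)$. The scales and the zero pattern are arbitrary, so relative Gaussian perturbations of every fixed matrix are included. If the rank is $r$ and $k\le r$, then with probability at least $1-2^{-k}$ some diagonal scaling has all row and column norms at most one and $k$-th smallest nonzero singular value $\Omega\bigl(k/(\gamma r\log(\e r/k))\bigr)$. After optimal scaling, Frobenius-normalized Newton--Schulz therefore reaches root-mean-square error $\varepsilon$ using only $\mathcal O(1+\log(\gamma/\varepsilon))$ more steps than a perfectly whitened input needs. Also, every centered $n\times n$ Gaussian matrix with independent entries and a nonsingular pattern has optimally scaled condition number $\widetilde{\mathcal O}(n)$ in probability. The flat variance profile shows that the exponents are sharp. Rules that see only the magnitudes of the entries, including the three MuonEq maps, can need $\Omega(\varepsilon^{-2})$ extra steps. Our scaling depends on the realized matrix and on the target accuracy. We bound neither the cost of finding it nor the change it causes in the polar factor.
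\end{abstract}

\section{Introduction}
\label{sec:intro}

Muon~\cite{muon} updates a weight matrix along an approximate polar factor of its momentum, computed by a few Newton--Schulz steps. Each step enlarges a small singular value by at most a constant factor. The accuracy of the update is thus limited by the lower part of the input spectrum. Preconditioners with full matrix factors~\cite{shampoo} can reshape this spectrum but have quadratically many parameters. A diagonal scaling has one parameter per row and column.

Two lines of work bear on how much these few parameters can do. \textit{(i) Scaling before orthogonalization} is the basis of MuonEq~\cite{muoneq} and Turbo-Muon~\cite{turbo}. Chang et al.~\cite{muoneq} motivate it by the optimally scaled condition number
\[
\kappa^\star(\bM):=\inf_{\bD_1,\bD_2}\kappa(\bD_1\bM\bD_2),
\]
where $\bD_1,\bD_2$ are positive diagonal matrices. They observe that normalization compresses the spectrum, and prove that it approximates whitening when the normalized Gram matrix is already near the identity. That hypothesis excludes even a square matrix of i.i.d.\ Gaussians. \textit{(ii) Invertibility of random matrices} gives non-perturbative bounds, but for the unscaled matrix. These bounds need noise of comparable size in all entries~\cite{szarek,sst,ltv}, or a well-connected variance profile~\cite{rz,cook}. Some such condition is necessary: the matrix with ones on the diagonal and twos just above it stays exponentially ill-conditioned under small relative noise (see~\cite{sst}).

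This leaves the following question.
\begin{center}
\shadowbox{\begin{minipage}{0.92\columnwidth}
\it If the entries carry independent noise but have arbitrary sizes, can row and column scaling alone bring the cost of orthogonalization close to that of a whitened input?
\end{minipage}}
\end{center}

We show that it can, under the density condition of Assumption~\ref{ass:noise}. The difficulty is that a good scaling must depend on the noise, so the scaled matrix no longer has independent entries. We get around this with a deterministic inequality. Proposition~\ref{prop:det} bounds the small singular values of the optimally scaled matrix by quantities that no scaling changes, with no loss in the dimension. Independence is then applied to these invariants, one row or column at a time.

We make three contributions. \textit{(i)} Theorem~\ref{th:main} shows that, under Assumption~\ref{ass:noise}, every profile admits a scaling whose $k$-th smallest singular value is as large as for the flat Gaussian profile, up to a constant and a factor $\log(\e r/k)$. The scaling may depend on $k$. \textit{(ii)} Under the same assumption, Corollary~\ref{cor:ns} bounds the Newton--Schulz overhead over a whitened input independently of the dimension. For square nonsingular patterns, Corollary~\ref{cor:kappa} gives $\kappa^\star=\widetilde{\mathcal O}(\gamma n^{3/2})$ in probability, and $\widetilde{\mathcal O}(n)$ for centered Gaussian entries. \textit{(iii)} Proposition~\ref{prop:flat} shows that these exponents cannot be improved. Proposition~\ref{prop:mag} shows that scalings computed from magnitudes alone can have exponentially larger overhead. All results concern the spectrum given to Newton--Schulz; we do not propose a new optimizer.

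\section{Method}
\label{sec:method}

\textbf{Notation and setup.} Matrices are bold uppercase letters, $[n]:=\{1,\dots,n\}$, and $\odot$ is the entrywise product. A \emph{line} is a row or a column. A \emph{scaling} of $\bM$ is a matrix $\bN=\bD_1\bM\bD_2$ with $\bD_1,\bD_2$ positive diagonal. A matrix of rank $r$ has singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. Its polar factor $\Orth(\cdot)$ is obtained by replacing these singular values by one. We write $\bM_{S,T}$ for a submatrix, $x^S:=\prod_{h\in S}x_h$, and $\log_+:=\max\{\log,0\}$. Empty products and determinants equal one. The letters $c,C$ denote positive absolute constants.

\textbf{Finite-step orthogonalization.} We use the quintic Taylor iteration, whose coefficients also appear in the convergence analysis of~\cite{muoneq}:
\[
\bX_0=\frac{\bN}{\|\bN\|_F},\qquad
\bX_{k+1}=\tfrac18\bigl(15\bI-10\bX_k\bX_k^\top+3(\bX_k\bX_k^\top)^2\bigr)\bX_k .
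\]
It applies $\phi(s)=(15s-10s^3+3s^5)/8$ to each singular value. Put $a:=\phi'(0)=15/8$, and for $\bN$ of rank $r$ let
\[
\err_K(\bN):=r^{-1/2}\|\bX_K-\Orth(\bN)\|_F .
\]
Since $0\le\phi(s)\le as$ on $[0,1]$, we have $\|\bX_K\|_F\le a^K$. Hence every input, even an exactly whitened one, satisfies
\begin{equation}
\label{eq:baseline}
\err_K(\bN)\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad K\ge\log_a(\sqrt r/2).
\end{equation}

\textbf{Noise model.} Our only probabilistic hypothesis is the following.

\begin{assumption}
\label{ass:noise}
The matrix $\bM\in\R^{m\times n}$ has entries $M_{ij}=V_{ij}\xi_{ij}$. The profile $\bV\ne\mathbf 0$ is deterministic and entrywise nonnegative. The variables $\xi_{ij}$ are independent, satisfy $\E\xi_{ij}^2\le1$, and have densities bounded by $\gamma/(1+x^2)$.
\end{assumption}

The variables need not be centered or identically distributed. For example, let $\xi=\mu+\rho g$ with $g$ standard normal and $\mu^2+\rho^2=1$. Then $1+\xi^2\le2+g^2\le2\e^{g^2/2}$, so $\gamma=1/\rho$ is valid. This covers centered Gaussian matrices with any variance profile, where $\gamma=1$. It also covers the relative perturbation $M^0_{ij}(1+\eta g_{ij})$ of any fixed matrix $\bM^0$, where $\gamma=\sqrt{1+\eta^2}/\eta$.

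A \emph{matching} is a set of positions with at most one in each line. Under Assumption~\ref{ass:noise}, the rank of $\bM$ is almost surely the largest size $r$ of a matching in the support of $\bV$.

\textbf{The scaling family.} Set $A_{ij}:=(V_{ij}^2+M_{ij}^2)^{1/2}$. We call a scaling \emph{admissible} if every line of $\bD_1\bA\bD_2$ has Euclidean norm at most one. The same then holds for $\bN$ and for $\bD_1\bV\bD_2$. By K\H onig's theorem, $r$ lines cover the support, so $\|\bN\|_F\le\sqrt r$. For a level $t>0$, define
\begin{equation}
\label{eq:phi}
\Phi_t(\bN):=\sum_{l=1}^r\log_+\frac{t}{\sigma_l(\bN)},
\qquad
\Phi_t^\star:=\inf_{\bN\text{ admissible}}\Phi_t(\bN).
\end{equation}
The infimum can be taken over rational scalings, so it is measurable.

\textbf{Why this objective.} Chang et al.~\cite[Theorem~3.1]{muoneq} associate with the $l$-th singular direction the transition time $\log_a(\|\bN\|_F/\sigma_l)$. The quantity $\Phi_t/\log a$ is the total amount by which these times exceed that of a direction at level $t$.

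\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:ana1} bounds $\Phi_t^\star$, first for a fixed matrix and then under Assumption~\ref{ass:noise}. Section~\ref{sec:ana2} converts the bound into step counts and condition numbers. Section~\ref{sec:ana3} gives two lower bounds.

\subsection{Why diagonal scaling controls the lower spectrum}
\label{sec:ana1}

Let $\bM\in\R^{n\times n}$ be invertible and let $\bA\in\R^{n\times n}$ be any entrywise nonnegative matrix. For a matching $S$ with row set $\row(S)$ and column set $\col(S)$, put
\[
\Delta_S:=A^S\,\bigl|\det(\bM^{-1})_{\col(S),\row(S)}\bigr| .
\]
This number is unchanged when $\bM$ and $\bA$ are scaled by the same pair $(\bD_1,\bD_2)$. For a set $I$ of rows and a set $J$ of columns, let $\mathcal M(I,J)$ consist of the matchings of size $|I|+|J|$ that meet every row in $I$ and every column in $J$ and avoid $I\times J$. Define
\[
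W_{I,J}:=\Bigl(\sum_{S\in\mathcal M(I,J)}\Delta_S^2\Bigr)^{1/2}.
\]

\begin{proposition}
\label{prop:det}
Let $\bM$ be square and invertible, let $\bA$ be entrywise nonnegative, and define admissibility using $\bA$. Then, for every $t>0$,
\[
\exp(\Phi_t^\star)\le\sum_{I,J\subseteq[n]}(6t)^{|I|+|J|}\,W_{I,J}.
\]
The proof is in Appendix~\ref{proof:det}.
\end{proposition}

The right side involves no optimization. Under Assumption~\ref{ass:noise}, $W_{I,J}$ obeys the same kind of fractional-moment bound as a product of $|I|+|J|$ independent Cauchy variables. This gives our main result.

\begin{theorem}
\label{th:main}
Suppose that Assumption~\ref{ass:noise} holds, and let $r$ be the almost sure rank of $\bM$.

\textit{(i) Moment bound.} For all $t>0$ and $\theta\in(0,1)$,
\[
\E\exp(\theta\Phi_t^\star)\le\exp\Bigl(\frac{4r(17\gamma t)^\theta}{1-\theta}\Bigr).
\]

\textit{(ii) Singular values.} Fix $k\in[r]$ and $\delta\in(0,1)$. With probability at least $1-\delta^k$, some admissible scaling $\bN$ satisfies
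\[
\sigma_{r-k+1}(\bN)\ \ge\ \Bigl(\prod_{l=r-k+1}^r\sigma_l(\bN)\Bigr)^{1/k}\ \ge\ \frac{\delta^2}{6300\,\gamma}\cdot\frac{k}{r\log(\e r/k)} .
\]
The proof is in Appendix~\ref{proof:main}.
\end{theorem}

\begin{remark}
An $r\times r$ matrix with i.i.d.\ $\mathcal N(0,1/r)$ entries has lines of norm about one, and its $k$-th smallest singular value is of order $k/r$~\cite{szarek}. Theorem~\ref{th:main} recovers this order for every profile, up to $\log(\e r/k)$. The loss is a constant when $k$ is proportional to $r$.
\end{remark}

\subsection{Diagonal scaling as a non-perturbative surrogate for whitening}
\label{sec:ana2}

\begin{corollary}
\label{cor:ns}
Suppose that Assumption~\ref{ass:noise} holds, and let $0<\varepsilon\le1/2$. If
\[
K\ \ge\ \log_a\Bigl(\frac{C\gamma\sqrt r\,\log^2(1/\varepsilon)}{\varepsilon^2}\Bigr),
\]
then $\E\inf_{\bD_1,\bD_2}\err_K(\bD_1\bM\bD_2)^2\le\varepsilon^2$.
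\end{corollary}

Compared with~\eqref{e q:baseline}, the overhead over a whitened input is at most
\[
\log_a(\gamma/\varepsilon^2)+2\log_a\log(1/\varepsilon)+\mathcal O(1)
\]
steps. It does not depend on the dimension or on the profile.

\begin{corollary}
\label{cor:kappa}
Suppose that Assumption~\ref{ass:noise} holds with $m=n=r\ge2$, and let $\delta\in(0,1)$.

\textit{(i) General entries.} With probability at least $1-\delta$,
\[
\kappa^\star(\bM)\le6300\,\gamma\,\delta^{-2}\,n^{3/2}\log(\e n).
\]

\textit{(ii) Centered Gaussian entries.} If every $\xi_{ij}$ is standard normal, then with probability at least $1-\delta-1/n$,
\[
\kappa^\star(\bM)\le C\delta^{-2}\,n\log^{5/2}n .
\]
Both corollaries are proved in Appendix~\ref{proof:cor}.
\end{corollary}

\begin{remark}
Part (i) is a smoothed analysis for relative perturbations. Relative Gaussian noise of size $\eta\le1$ turns any invertible matrix into one with $\kappa^\star=\widetilde{\mathcal O}(n^{3/2}/\eta)$ in probability. The bidiagonal example in Section~\ref{sec:intro} shows that no polynomial bound holds for the unscaled condition number.
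\end{remark}

\subsection{Lower bounds for optimal and magnitude-based scaling}
\label{sec:ana3}

The first lower bound shows that the flat profile is nearly the worst one.

\begin{proposition}
\label{prop:flat}
Let $n$ be even and sufficiently large. Let $\bM=\mu\mathbf1\mathbf1^\top+\rho\bG$, where $\bG\in\R^{n\times n}$ has i.i.d.\ standard normal entries, $0<\rho\le1$ and $\mu=\sqrt{1-\rho^2}$. Fix $1\le k\le n/8$. With probability at least $0.9$, every scaling $\bN$ of $\bM$ satisfies
\[
\frac{\sigma_{n-k+1}(\bN)}{\|\bN\|_F}\le\frac{C\rho k}{n^{3/2}},
\qquad
\frac{\sigma_1(\bN)}{\sigma_{n-k+1}(\bN)}\ge\frac{c\,(n+\mu n^{3/2})}{\rho k}.
\]
Moreover, if $\varepsilon\le1/9$ and $n\ge\varepsilon^{-2}$, then $\E\inf_{\bN}\err_K(\bN)^2\le\varepsilon^2$ requires $K\ge\log_a\bigl(c\sqrt n/(\rho\varepsilon^2)\bigr)$.
\end{proposition}

Here $\gamma=1/\rho$ is valid. Thus, for fixed $\delta$, Theorem~\ref{th:main}(ii) and both parts of Corollary~\ref{cor:kappa} are sharp up to their logarithmic factors. Corollary~\ref{cor:ns} is sharp up to $2\log_a\log(1/\varepsilon)+\mathcal O(1)$ steps.

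The second lower bound concerns \emph{magnitude rules}: measurable maps that choose $(\bD_1,\bD_2)$ from the numbers $|M_{ij}|$ alone. The R, C and RC maps of~\cite{muoneq} are magnitude rules. So is any number of passes of norm equilibration~\cite{ruiz}.

\begin{proposition}
\label{prop:mag}
For every sufficiently small $\varepsilon>0$ and infinitely many $n$, there are two $n\times n$ random matrices $\bM^+,\bM^-$ satisfying Assumption~\ref{ass:noise}, with $\gamma=96$ and $r=n$, for which the following holds. The scalings $\bN^\pm$ produced by any magnitude rule obey
\[
\max_\pm\ \E\,\err_K(\bN^\pm)^2>\varepsilon^2
\qquad\text{for all }K\le\log_a\sqrt n+c\,\varepsilon^{-2}.
\]
Both propositions are proved in Appendix~\ref{proof:lower}.
\end{proposition}

\begin{remark}
The optimality conditions~\eqref{eq:kkt} indicate what magnitude rules miss. The relevant statistic of a line is its weight in the singular vectors at or below level $t$. This weight depends on the signs of the entries.
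\end{remark}

\section{Conclusion}

Under Assumption~\ref{ass:noise}, optimal row and column scaling removes the effect of the profile on the lower spectrum, up to a logarithmic factor. Newton--Schulz then needs only a dimension-free number of steps beyond those spent on a whitened input. This overhead is logarithmic in $1/\varepsilon$ for the best diagonal scaling, but can be of order $\varepsilon^{-2}$ for norm equilibration. In this model the diagonal family is therefore rich enough, and the limitation of the MuonEq maps lies in how they choose from it.

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Related Work}

\textbf{Scaling and orthogonalized updates.} MuonEq~\cite{muoneq} is the source of our question and of the error measure $\err_K$. Turbo-Muon~\cite{turbo} computes a one-sided scaling from the Gram matrix. It is not a magnitude rule, so Proposition~\ref{prop:mag} does not apply to it. Polar Express~\cite{express} optimizes the polynomial for a given spectral interval. Zhang and Lin~\cite{puzzle} show that row normalization can slow worst-case optimization. Their result concerns the direction of the update, whereas ours concern the cost of computing it.

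\textbf{Optimal diagonal preconditioning.} The classical theory includes the work of Bauer~\cite{bauer} and van der Sluis~\cite{sluis}. Recent work gives algorithms for optimal or near-optimal scalings~\cite{qu,jlm,dogan}. We instead bound the value of the optimum. The closest deterministic precedent is Rump's theorem~\cite{rump}. It relates the optimally scaled $\infty$-norm condition number to the componentwise distance to singularity, within a factor $\mathcal O(n)$. Cheung and Cucker~\cite{cc} bound componentwise condition numbers of sparse Gaussian matrices. These results already suggest that $\kappa^\star$ is polynomial under relative noise. To our knowledge, the sharp exponents and the dimension-free bounds for intermediate singular values are new.

\textbf{Random matrices with a variance profile.} Rudelson and Zeitouni~\cite{rz} and Cook~\cite{cook} bound small singular values under connectivity hypotheses on the profile. Biwhitening~\cite{biwhite} uses diagonal scaling to restore the Marchenko--Pastur law for sufficiently spread profiles. For arbitrary Gaussian profiles, Barvinok's estimate~\cite{barvinok} and the van der Waerden inequality control the determinant after doubly stochastic scaling. This is essentially the case $k=r$ of Theorem~\ref{th:main}(ii). A determinant bound still allows a fraction $s$ of the singular values to be as small as $\e^{-c/s}$, and this is what happens in Proposition~\ref{prop:mag}.

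\textbf{Proof techniques.} Lemma~\ref{lem:contract} adapts the capacity method of Gurvits~\cite{gurvits}, as developed for pairs of polynomials in~\cite{ao,sv,aov}. Lemma~\ref{lem:moment} combines row-by-row conditioning in the manner of~\cite{barvinok} with fractional moments as in~\cite{am}. The link between these two tools is Lemma~\ref{lem:balanced}, which uses complex interpolation to pass from singular values to absolute principal minors.

\section{Lemmas for Proposition~\ref{prop:det}}

\subsection{Lemma~\ref{lem:lorentz}}

Lorentzian polynomials~\cite{bh} are the homogeneous strongly log-concave polynomials with nonnegative coefficients. We use only the following published properties.

\begin{lemma}
\label{lem:lorentz}
\textit{(i)} For vectors $\mathbf a_1,\dots,\mathbf a_p\in\R^d$, the polynomial $\sum_{|S|=d}|\det(\mathbf a_i)_{i\in S}|\,z^S$ is Lorentzian.

\textit{(ii)} The Lorentzian property is preserved by differentiating in a nonnegative direction and by setting a variable to zero.

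\textit{(iii)} A Lorentzian polynomial $Q$ satisfies $Q\,\partial_i\partial_jQ\le2\,\partial_iQ\,\partial_jQ$ on the nonnegative orthant.
\end{lemma}

\begin{proof}
Parts (ii) and (iii) are in~\cite[Section~2]{bh}. For (i), the polynomial
\[
\det\Bigl(\sum_iz_i\mathbf a_i\mathbf a_i^\top\Bigr)=\sum_{|S|=d}\bigl(\det(\mathbf a_i)_{i\in S}\bigr)^2z^S
\]
is homogeneous and stable with nonnegative coefficients, hence Lorentzian~\cite[Section~2]{bh}. Raising all coefficients of a multi-affine Lorentzian polynomial to a power in $(0,1]$ preserves the property~\cite{alov,bh}. Take the power $1/2$.
\end{proof}

\subsection{Lemma~\ref{lem:contract}}

\begin{lemma}
\label{lem:contract}
Let $E$ be a finite set, $\bH\in\R^{E\times E}$, $\nu\in(0,1]^E$ and $b>0$. Suppose that
\[
\sum_{|S|=|T|}|\det\bH_{S,T}|\,x^Sy^T\ge b\prod_{h\in E}(x_hy_h)^{\nu_h}
\qquad\text{for all }x,y\in(0,\infty)^E .
\]
Then $b\le\sum_{S\subseteq E}|\det\bH_{S,S}|\prod_{h\in S}(6/\nu_h)$.
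\end{lemma}

\begin{proof}
Let $Q(z,y):=\sum_{|S|=|T|}|\det\bH_{S,T}|\,z^{E\setminus S}y^T$. Its coefficients are the absolute maximal minors of $[\,\bI\ \ \bH\,]$, so it is Lorentzian. Substituting $x_h=1/z_h$ in the hypothesis gives
\begin{equation}
\label{eq:cap}
Q(z,y)\ge b\prod_hz_h^{1-\nu_h}y_h^{\nu_h}.
\end{equation}
For $h\in E$, set
\[
Q':=\bigl(\partial_{z_h}+(6/\nu_h)\partial_{y_h}\bigr)Q\,\big|_{z_h=y_h=0}.
\]
This polynomial is multi-affine and Lorentzian. We show that it satisfies~\eqref{eq:cap} in the remaining variables.

Fix those variables at positive values. Write $\nu=\nu_h$ and $b':=b\prod_{h'\ne h}z_{h'}^{1-\nu_{h'}}y_{h'}^{\nu_{h'}}$. Then
\[
Q=q_0+q_1z_h+q_2y_h+q_3z_hy_h\ge b'z_h^{1-\nu}y_h^\nu ,
\]
and $q_0q_3\le2q_1q_2$ by Lemma~\ref{lem:lorentz}(iii). Put $y_h=\e z_h$, divide by $z_h$, and take the infimum over $z_h>0$. This yields
\[
b'\e^\nu\le q_1+\e q_2+2\sqrt{\e q_0q_3}
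\le q_1+\e q_2+2\sqrt{2\e q_1q_2}
\le(1+\nu)q_1+\frac{2\e}{\nu}\Bigl(1+\frac\nu2\Bigr)q_2 ,
\]
where the last step uses $2\sqrt{2\e q_1q_2}\le\nu q_1+2\e q_2/\nu$. Since $1+\nu\le\e^\nu$ and $2\e<6$, we get $b'\le q_1+(6/\nu)q_2=Q'$, as required.

The argument used only~\eqref{eq:cap} and the fact that $Q$ is multi-affine and Lorentzian. We may therefore repeat it for every $h\in E$. Only the monomials $z^{E\setminus S}y^S$ survive, and the resulting constant is the stated sum.
\end{proof}

\subsection{Lemma~\ref{lem:balanced}}

For a matrix $\bH$, put $\Lambda(\bH):=\prod_l\max\{1,\sigma_l(\bH)\}$.

\begin{lemma}
\label{lem:balanced}
Let $\bH\in\R^{E\times E}$. Let $(\bu_l)_{l\le q}$ and $(\bv_l)_{l\le q}$ be orthonormal families with
\[
\bH\bv_l=s_l\bu_l,\qquad\bH^\top\bu_l=s_l\bv_l,\qquad s_l\ge1,\qquad\prod_{l\le q}s_l=\Lambda(\bH).
\]
Let $w_l\in(0,1]$, with $w_l=1$ whenever $s_l>1$. Suppose that, for every $h\in E$,
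\[
\sum_lw_lu_{l,h}^2=\sum_lw_lv_{l,h}^2=:\nu_h>0 .
\]
Then $\Lambda(\bH)\le\sum_{S\subseteq E}6^{|S|}|\det\bH_{S,S}|$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(\bH)$. Let $\boldsymbol\Gamma$ be the matrix indexed by subsets of $E$ with $\Gamma_{S,T}=\det\bH_{S,T}$ if $|S|=|T|$, and $\Gamma_{S,T}=0$ otherwise. It is the direct sum of the compound matrices of $\bH$, so $\|\boldsymbol\Gamma\|_2=\Lambda$.

\textit{(i) A random top singular pair of $\boldsymbol\Gamma$.} For $X\subseteq[q]$, let $u_X(S)$ be the minor on the rows $S$ of the matrix with columns $(\bu_l)_{l\in X}$. Set it to zero if $|S|\ne|X|$. Define $v_X(T)$ in the same way. The Cauchy--Binet formula, applied with and without row $h$, gives
\begin{equation}
\label{eq:marg}
\sum_Su_X(S)^2=1,\qquad\sum_{S\ni h}u_X(S)^2=\sum_{l\in X}u_{l,h}^2 .
\end{equation}
Let $X$ contain each $l$ independently with probability $w_l$. Then $\prod_{l\in X}s_l=\Lambda$ almost surely. Hence $\boldsymbol\Gamma v_X=\Lambda u_X$ and $\boldsymbol\Gamma^\top u_X=\Lambda v_X$. Since $\Pr(X=Y)\le w^Y$, Cauchy--Binet and Hadamard's inequality give
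\begin{equation}
\label{eq:had}
\E\,u_X(S)^2\le\sum_Yw^Yu_Y(S)^2=\det\Bigl(\sum_lw_l\bu_l\bu_l^\top\Bigr)_{S,S}\le\nu^S .
\end{equation}
Both~\eqref{eq:marg} and~\eqref{eq:had} also hold for $v_X$.

\textit{(ii) Interpolation.} Fix $x,y\in(0,\infty)^E$ and define
\[
\psi(\zeta):=\Lambda^{-1}\,\E\sum_{S,T}u_X(S)\,\Gamma_{S,T}\,v_X(T)\,(x^Sy^T)^\zeta .
\]
This function is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le1$, and $\psi(0)=1$. For imaginary $\zeta$, the factors $(x^S)^\zeta$ and $(y^T)^\zeta$ have modulus one, so $|\psi(\zeta)|\le\Lambda^{-1}\|\boldsymbol\Gamma\|_2=1$. For $\operatorname{Re}\zeta=1$, Cauchy--Schwarz and~\eqref{eq:had} give
\[
|\psi(\zeta)|\le\Psi:=\Lambda^{-1}\sum_{S,T}|\Gamma_{S,T}|\sqrt{\nu^S\nu^T}\,x^Sy^T .
\]
By the three-lines theorem, $\psi(\zeta)\le\Psi^\zeta$ for real $\zeta\in[0,1]$. Equality holds at zero, so $\psi'(0)\le\log\Psi$. The singular vector relations and~\eqref{eq:marg} show that
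\[
\psi'(0)=\E\Bigl[\sum_Su_X(S)^2\log x^S+\sum_Tv_X(T)^2\log y^T\Bigr]=\sum_h\nu_h\log(x_hy_h).
\]

\textit{(iii) Contraction.} Orthonormality gives $\nu_h\le1$. By (ii), the matrix $\diag(\nu)^{1/2}\,\bH\,\diag(\nu)^{1/2}$ satisfies the hypothesis of Lemma~\ref{lem:contract} with $b=\Lambda$. Its principal minors are $\nu^S\det\bH_{S,S}$. The factors $\nu^S$ cancel in the conclusion of that lemma, which proves the claim.
\end{proof}

\section{Proof of Proposition~\ref{prop:det}}
\label{proof:det}

\begin{proof}
We may assume that all entries of $\bA$ are positive. Indeed, increasing $\bA$ shrinks the admissible set, and the right side of the claim is continuous in $\bA$.

Write $\bD_1=\diag(\e^{x_i})$ and $\bD_2=\diag(\e^{y_j})$. Set $\bar\bA:=\bD_1\bA\bD_2$ and $\bB:=t\bN^{-1}$, so that $\Phi_t(\bN)=\log\Lambda(\bB)$.

\textit{(i) Optimality conditions.} For an integer $p\ge1$, consider the smooth objective
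\[
F_p(x,y):=\frac1{2p}\log\det\bigl(\bI+(\bB^\top\bB)^p\bigr),
\qquad\text{which satisfies}\quad\Phi_t\le F_p\le\Phi_t+n .
\]
Nothing changes if a constant is added to $x$ and subtracted from $y$, so we may normalize $x_1=0$. Admissibility bounds every $x_i+y_j$ from above. An upper bound on $\Phi_t\ge\log|\det\bB|$ bounds $\sum_ix_i+\sum_jy_j$ from below. Every position lies in a perfect matching of $[n]\times[n]$, so these two facts also bound every $x_i+y_j$ from below. The normalized admissible sublevel sets of $\Phi_t$ are therefore compact. It follows that each $F_p$ has an admissible minimizer, and that these minimizers lie in one compact set.

At such a minimizer, take a singular value decomposition $\bB=\sum_ls_l\bu_l\bv_l^\top$ and put $w_l:=s_l^{2p}/(1+s_l^{2p})$. Differentiation gives
\[
-\partial_{x_i}F_p=\alpha_i:=\sum_lw_lv_{l,i}^2,
\qquad
-\partial_{y_j}F_p=\beta_j:=\sum_lw_lu_{l,j}^2 .
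\]
The constraints are $\frac12\sum_j\bar A_{ij}^2\le\frac12$ and $\frac12\sum_i\bar A_{ij}^2\le\frac12$. All of them have negative derivative in the direction that lowers every $x_i$, so the Karush--Kuhn--Tucker conditions apply. They give multipliers $\lambda_i,\mu_j\ge0$ such that $\nu_{ij}:=(\lambda_i+\mu_j)\bar A_{ij}^2$ satisfies
\begin{equation}
\label{eq:kkt}
\sum_j\nu_{ij}=\alpha_i,\qquad\sum_i\nu_{ij}=\beta_j,\qquad\lambda_i\le\alpha_i,\qquad\mu_j\le\beta_j .
\end{equation}
The two inequalities hold because a line with a positive multiplier has norm one.

Since $\alpha_i,\beta_j\le1$, all these quantities are bounded uniformly in $p$. Pass to a subsequence $p\to\infty$ along which they converge. In the limit we have an admissible scaling satisfying~\eqref{eq:kkt}, with $w_l=1$ if $s_l>1$ and $w_l=0$ if $s_l<1$. It suffices to bound $\Lambda(\bB)$ for this scaling. If all $w_l$ vanish, then $\Lambda(\bB)=1=W_{\emptyset,\emptyset}$ and we are done. Assume otherwise.

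\textit{(ii) A balanced matrix indexed by positions.} Let $E:=\{(i,j):\nu_{ij}>0\}$. For $h=(i,j)\in E$, put
\[
f_h:=\sqrt{\nu_h/\alpha_i},\qquad g_h:=\sqrt{\nu_h/\beta_j},
\]
and set both to zero outside $E$. Define $\mathbf L,\mathbf R\in\R^{n\times E}$ as follows. Column $h=(i,j)$ of $\mathbf L$ is $f_h\mathbf e_i$, and column $h$ of $\mathbf R$ is $g_h\mathbf e_j$. By~\eqref{eq:kkt}, $\mathbf L\mathbf L^\top$ is the coordinate projection onto $\{i:\alpha_i>0\}$, and $\mathbf R\mathbf R^\top$ is the one onto $\{j:\beta_j>0\}$. If $w_l>0$, these projections fix $\bv_l$ and $\bu_l$, respectively.

Let $\bH:=\mathbf R^\top\bB\mathbf L$. The pairs $(\mathbf R^\top\bu_l,\mathbf L^\top\bv_l)$ with $w_l>0$ are then orthonormal singular pairs of $\bH$, with singular values $s_l\ge1$. As $\mathbf L$ and $\mathbf R$ are contractions,
\[
\Lambda(\bH)\le\Lambda(\bB)=\prod_{l:\,w_l>0}s_l\le\Lambda(\bH).
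\]
Moreover, for $h=(i,j)\in E$,
\[
\sum_lw_l(\mathbf R^\top\bu_l)_h^2=g_h^2\beta_j=\nu_h=f_h^2\alpha_i=\sum_lw_l(\mathbf L^\top\bv_l)_h^2 .
\]
Lemma~\ref{lem:balanced} now gives
\begin{equation}
\label{eq:lift}
\Lambda(\bB)\le\sum_{S\subseteq E}6^{|S|}|\det\bH_{S,S}| .
\end{equation}

\textit{(iii) Removing the dependence on the scaling.} For $h=(i,j)$ and $h'=(i',j')$, we have $H_{hh'}=g_hB_{ji'}f_{h'}$. If $S$ is not a matching, then $\bH_{S,S}$ has two proportional rows or columns, so its determinant vanishes. If $S$ is a matching, then
\[
|\det\bH_{S,S}|=f^Sg^S\,|\det\bB_{\col(S),\row(S)}| .
\]
The inequalities in~\eqref{eq:kkt} imply
\[
f_h^2g_h^2=\bar A_h^2\,\frac{\nu_h(\lambda_i+\mu_j)}{\alpha_i\beta_j}\le\bar A_h^2\,(g_h^2+f_h^2).
\]
Since $\Delta_S$ is invariant under scaling, we obtain
\[
|\det\bH_{S,S}|\le t^{|S|}\Delta_S\prod_{h\in S}(f_h+g_h)=t^{|S|}\Delta_S\sum_{S=S_1\sqcup S_2}f^{S_1}g^{S_2}.
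\]
Insert this in~\eqref{eq:lift}, and group the terms by $I=\row(S_1)$ and $J=\col(S_2)$. Within one group, $S$ belongs to $\mathcal M(I,J)$ and determines $(S_1,S_2)$. Also,
\[
\sum_{S\in\mathcal M(I,J)}(f^{S_1}g^{S_2})^2\le\prod_{i\in I}\Bigl(\sum_jf_{ij}^2\Bigr)\prod_{j\in J}\Bigl(\sum_ig_{ij}^2\Bigr)\le1 .
\]
By Cauchy--Schwarz, the group contributes at most $(6t)^{|I|+|J|}W_{I,J}$. Summing over $I$ and $J$ proves the proposition.
\end{proof}

\section{Lemma for Theorem~\ref{th:main}}

We use the following consequence of theorems of Rogozin and Ball; see~\cite{rv}. If independent real variables have densities at most $\gamma$, then any linear combination of them with a unit coefficient vector has density at most $\sqrt2\gamma$. Let $Y$ be such a combination plus a constant. Its negative moments are largest when its mass is packed around zero, so for $\theta\in(0,1)$,
\begin{equation}
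\label{eq:small}
\E|Y|^{-\theta}\le\int_{|y|\le1/(2\sqrt2\gamma)}\sqrt2\gamma\,|y|^{-\theta}\,dy=\frac{(2\sqrt2\gamma)^\theta}{1-\theta}=:b_\theta .
\end{equation}

\begin{lemma}
\label{lem:moment}
Suppose that Assumption~\ref{ass:noise} holds with $m=n=r$, and let $A_{ij}^2=V_{ij}^2(1+\xi_{ij}^2)$. Then, for all $I,J\subseteq[n]$ and $\theta\in(0,1)$,
\[
\E\,W_{I,J}^\theta\le(2b_\theta)^{|I|+|J|}.
\]
\end{lemma}

\begin{proof}
Regard $P:=\det\bM$ as a polynomial in the variables $\xi_h$. Write $\partial_h:=\partial/\partial\xi_h$ and $\partial_S:=\prod_{h\in S}\partial_h$. For a matching $S$, Jacobi's complementary minor identity gives
\begin{equation}
\label{eq:jacobi}
\Delta_S^2=\frac{(\partial_SP)^2}{P^2}\prod_{h\in S}(1+\xi_h^2).
\end{equation}
List the rows in $I$ and the columns in $J$ as $\mathcal L_1,\dots,\mathcal L_\ell$, where $\ell=|I|+|J|$. For $0\le q\le\ell$, let
\[
Z_q:=\sum_{h_1\in\mathcal L_1,\dots,h_q\in\mathcal L_q}(\partial_{h_1}\cdots\partial_{h_q}P)^2 .
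\]
A term vanishes unless its positions are distinct and form a matching. Thus $Z_0=P^2$ and $Z_\ell=\sum_{S\in\mathcal M(I,J)}(\partial_SP)^2$. Condition on all entries outside the listed lines. This fixes $\partial_SP$ for every $S\in\mathcal M(I,J)$, and hence fixes $Z_\ell$. If $Z_\ell=0$, then $W_{I,J}=0$, so assume $Z_\ell>0$.

\textit{(i) Integrating one line.} Fix, in addition, all entries outside $\mathcal L_q$. Each derivative $R$ occurring in $Z_{q-1}$ is an affine function of the entries of $\mathcal L_q$. Let $\mathbf c_R$ be its gradient, so that $Z_q=\sum_R\|\mathbf c_R\|_2^2$. If $Z_q>0$, drop the terms with $\mathbf c_R=\mathbf0$ and apply Jensen's inequality to $s\mapsto s^{-\theta/2}$:
\[
\Bigl(\frac{Z_{q-1}}{Z_q}\Bigr)^{-\theta/2}\le\sum_{R:\,\mathbf c_R\ne\mathbf0}\frac{\|\mathbf c_R\|_2^2}{Z_q}\,\Bigl|\frac{R}{\|\mathbf c_R\|_2}\Bigr|^{-\theta}.
\]
By~\eqref{eq:small}, the expectation of $Z_{q-1}^{-\theta/2}$ over $\mathcal L_q$ is at most $b_\theta Z_q^{-\theta/2}$. This also holds if $Z_q=0$, when the bound is infinite. Applying it for $q=1,\dots,\ell$ yields, conditionally on the entries outside the listed lines,
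\begin{equation}
\label{eq:chain}
\E\,(Z_\ell/Z_0)^{\theta/2}\le b_\theta^\ell .
\end{equation}
This step used only independence and the upper bound $\gamma$ on the densities.

\textit{(ii) The weights.} The numbers $\pi_S:=(\partial_SP)^2/Z_\ell$ form a fixed probability vector on $\mathcal M(I,J)$. By~\eqref{eq:jacobi} and the inequality $s^{\theta/2}\le s$ for $s\ge1$,
\[
W_{I,J}^\theta\le(Z_\ell/Z_0)^{\theta/2}\sum_S\pi_S\prod_{h\in S}(1+\xi_h^2).
\]
For a given $S$ and each $h\in S$, multiply the density of $\xi_h$ by $(1+x^2)/(1+\E\xi_h^2)$. Under the new law the entries remain independent, and their densities remain at most $\gamma$ by Assumption~\ref{ass:noise}. So~\eqref{eq:chain} holds for this law as well. The normalizing constants have product at most $2^\ell$, and therefore
\[
\E\Bigl[(Z_\ell/Z_0)^{\theta/2}\prod_{h\in S}(1+\xi_h^2)\Bigr]\le(2b_\theta)^\ell .
\]
Average over $S$ and remove the conditioning.
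\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{proof:main}

\begin{proof}
\textit{(i)} First let $m=n=r$. Proposition~\ref{prop:det}, subadditivity of $s\mapsto s^\theta$, and Lemma~\ref{lem:moment} give
\[
\E\,\e^{\theta\Phi_t^\star}\le\sum_{I,J}\bigl(2b_\theta(6t)^\theta\bigr)^{|I|+|J|}
=\Bigl(1+\frac{2(12\sqrt2\,\gamma t)^\theta}{1-\theta}\Bigr)^{2r}.
\]
Since $12\sqrt2<17$, the claim follows.

In general, fix a maximum matching in the support of $\bV$, and let $\bM'$ be the $r\times r$ submatrix on its rows and columns. Take an admissible scaling of $\bM'$ and multiply it by a number slightly below one. Give all other lines sufficiently small positive factors. The result is admissible for $\bM$, and its first $r$ singular values are at least those of its submatrix. Hence $\Phi_t^\star(\bM)\le\Phi_t^\star(\bM')$, and the square case applies.

\textit{(ii)} Suppose that $u:=17\gamma t\le\e^{-2}$, and choose $\theta=1-1/\log(1/u)\ge1/2$. Then $u^\theta=\e u$. As $\Phi_t^\star\ge0$, part (i) gives
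\begin{equation}
\label{eq:half}
\E\,\e^{\Phi_t^\star/2}\le\exp\bigl(4\e\,ru\log(1/u)\bigr).
\end{equation}
Let $\ell:=\log(\e r/k)\ge1$ and take $u=k/(50r\ell)$, so that $t=k/(850\gamma r\ell)$. Then
\[
\log(1/u)=\log50+(\ell-1)+\log\ell\le\ell\log50 .
\]
Since $4\e\log50<50$, the right side of~\eqref{eq:half} is at most $\e^k$. By Markov's inequality, $\Phi_t^\star<2k\log(\e/\delta)$ with probability at least $1-\delta^k$. On this event some admissible $\bN$ satisfies
\[
\sum_{l=r-k+1}^r\log\frac{t}{\sigma_l(\bN)}\le\Phi_t(\bN)<2k\log(\e/\delta).
\]
The geometric mean of these $k$ singular values is thus at least $t\delta^2/\e^2$. Finally, $850\e^2<6300$.
\end{proof}

\section{Lemmas for Corollaries~\ref{cor:ns} and~\ref{cor:kappa}}

\subsection{Lemma~\ref{lem:scalar}}

\begin{lemma}
\label{lem:scalar}
For $s\in[0,1]$, the $K$-fold iterate $\phi_K$ of $\phi$ satisfies
\[
\max\{0,1-a^Ks\}\le1-\phi_K(s)\le\exp(-a^Ks).
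\]
\end{lemma}

\begin{proof}
We have $\phi'(s)=a(1-s^2)^2$, $\phi(0)=0$ and $\phi(1)=1$. So $\phi$ maps $[0,1]$ to itself and $\phi(s)\le as$. This gives the lower bound, which also appears in~\cite{muoneq}. For the upper bound, note that
\[
1-\phi(s)=(1-s)^3\bigl(1+\tfrac98s+\tfrac38s^2\bigr).
\]
By the binomial series, the last factor is at most $(1-s)^{-9/8}$ for $s<1$. Thus $1-\phi(s)\le(1-s)^a$. Iterating gives $1-\phi_K(s)\le(1-s)^{a^K}\le\exp(-a^Ks)$.
\end{proof}

\subsection{Lemma~\ref{lem:norm}}

Because our scaling depends on the noise, we need a norm bound that holds for all scalings at once.

\begin{lemma}
\label{lem:norm}
Let $n\ge2$ and $\bM=\bV\odot\bG$, where $\bG\in\R^{n\times n}$ has i.i.d.\ standard normal entries. With probability at least $1-1/n$, every admissible scaling satisfies $\|\bN\|_2\le C\log^{3/2}n$.
\end{lemma}

\begin{proof}
Fix nonempty $S,T\subseteq[n]$ and put $d=|S|+|T|$. Consider all matrices $\bX=(x_iV_{ij}y_j)_{S\times T}$ with nonzero real $x_i,y_j$ and $\|\bX\|_F\le1$. Classify them by the signs of the $x_i,y_j$, and by which of the inequalities $|X_{ij}|\ge l/n^2$, for $l\in[n^2]$, hold. These are at most $n^4$ half-space conditions on the $d$ variables $\log|x_i|,\log|y_j|$. By the standard count for hyperplane arrangements, there are at most $2^d(n^4+1)^d\le n^{7d}$ classes. Two members of a class differ by at most $n^{-2}$ in each entry.

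Choose one representative $\bX'$ from each class. The probability that $|\langle\bX',\bG_{S,T}\rangle|>\sqrt{24d\log n}$ is at most $2n^{-12d}$. At most $n^{2d}$ pairs $(S,T)$ have a given $d$. Also, $\max_{ij}|G_{ij}|\le\sqrt{24\log n}$ except with probability $2n^{-10}$. The total failure probability is at most $\sum_{d\ge2}2n^{-3d}+2n^{-10}\le1/n$. Outside this event, homogeneity gives, for all $S,T,x,y$,
\begin{equation}
\label{eq:uniform}
\Bigl|\sum_{S\times T}x_iM_{ij}y_j\Bigr|\le C\sqrt{(|S|+|T|)\log n}\,\Bigl(\sum_{S\times T}x_i^2V_{ij}^2y_j^2\Bigr)^{1/2}.
\end{equation}

Now take an admissible scaling and unit vectors $\bu,\bv$. For $0\le p\le\lceil\log_2n\rceil$, let $S_p:=\{i:2^{-p-1}<|u_i|\le2^{-p}\}$. Define $T_q$ from $\bv$ in the same way. The remaining coordinates of either vector have norm at most $n^{-1/2}$. Since $\|\bN\|_F\le\sqrt n$, they contribute at most $2$ to $\bu^\top\bN\bv$.

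Apply~\eqref{eq:uniform} on $S_p\times T_q$ with $x=\bD_1\bu$ and $y=\bD_2\bv$. The lines of $\bD_1\bV\bD_2$ have norm at most one, so the sum on the right is at most $4^{-p-q}\min\{|S_p|,|T_q|\}$. The block therefore contributes at most
\[
C\sqrt{\log n}\;2^{-p-q}\sqrt{|S_p||T_q|}\le4C\sqrt{\log n}\,\|\bu_{S_p}\|_2\|\bv_{T_q}\|_2 .
\]
By Cauchy--Schwarz, $\sum_p\|\bu_{S_p}\|_2$ and $\sum_q\|\bv_{T_q}\|_2$ are $\mathcal O(\sqrt{\log n})$. Summing over the blocks proves the lemma.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:ns} and~\ref{cor:kappa}}
\label{proof:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ns}]
Take $u=c\varepsilon^2/\log(1/\varepsilon)$, with $c$ so small that $u\le\e^{-2}$ and $8\e u\log(1/u)\le\varepsilon^2/2$ for all $\varepsilon\le1/2$. Put $t=u/(17\gamma)$. Jensen's inequality and~\eqref{eq:half} give $\E\Phi_t^\star\le r\varepsilon^2/2$.

Let $\bN$ be admissible. At most $\Phi_t(\bN)$ of its nonzero singular values lie below $t/\e$. The others are at least $t/(\e\sqrt r)$ after division by $\|\bN\|_F$. Lemma~\ref{lem:scalar} yields
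\[
\err_K(\bN)^2\le\frac{\Phi_t(\bN)}{r}+\exp\Bigl(-\frac{2a^Kt}{\e\sqrt r}\Bigr).
\]
For the stated $K$ with $C$ large, the second term is at most $\varepsilon^3\le\varepsilon^2/2$. Take the infimum over admissible $\bN$ and then the expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Use Theorem~\ref{th:main}(ii) with $k=1$ to bound $\sigma_n(\bN)$ from below. For (i), combine this with $\|\bN\|_2\le\|\bN\|_F\le\sqrt n$. For (ii), take $\gamma=1$ and use Lemma~\ref{lem:norm}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:flat} and~\ref{prop:mag}}
\label{proof:lower}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $q=k+1\le n/4$. Below, $S$ and $T$ range over subsets of $[n]$ of size $n/2$, which form at most $4^n$ pairs.

\textit{(i) Large submatrices of $\bM$.} Each entry of $\bM$ is at least $1/2$ with probability at least $1/4$. By Hoeffding's inequality and a union bound, $\|\bM_{S,T}\|_F\ge cn$ for all $S,T$, with probability $1-o(1)$. Also $\|\bG\|_2\le3\sqrt n$ with probability $1-o(1)$. On these events,
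\[
\|\bM_{S,T}\|_2\ge\max\{c\sqrt n,\ \mu n/2-3\sqrt n\}\ge c'(\sqrt n+\mu n).
\]

\textit{(ii) Large submatrices of $\bG^{-1}$.} Let $\bP_T$ be the coordinate projection onto $T$, and let $\bQ$ be Haar orthogonal. For a unit vector $\bz$, the variable $\|\bP_T\bQ\bz\|_2^2$ has the $\mathrm{Beta}(n/4,n/4)$ law. It is therefore at most $4\eta^2$ with probability at most $(C\eta^2)^{n/4}$. The unit sphere of a fixed $q$-dimensional subspace has an $\eta$-net of size at most $(3/\eta)^{n/4}$. Thus, for a small absolute $\eta$, we have $\|\bP_T\bQ\bz\|_2\ge\eta\|\bz\|_2$ on the whole subspace, except with probability $16^{-n}$. In particular, $\sigma_q(\bP_T\bQ\mathbf Y)\ge\eta\,\sigma_q(\mathbf Y)$ for any fixed matrix $\mathbf Y$, with the same exception.

In law, $\bG^{-1}=\bQ_1\boldsymbol\Sigma\bQ_2$ with independent factors and Haar orthogonal $\bQ_1,\bQ_2$. Apply the last bound on each side and take a union bound. With probability at least $1-2\cdot4^{-n}$,
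\[
\sigma_q\bigl((\bG^{-1})_{T,S}\bigr)\ge\eta^2\sigma_q(\bG^{-1})\qquad\text{for all }S,T .
\]
Szarek's theorem~\cite{szarek} gives $\sigma_{n-d}(\bG)\le Cd/\sqrt n$ with probability at least $1-C\e^{-cd^2}$, for $1\le d\le n/2$. Take $d$ to be the maximum of $q$ and a large constant. Then $\sigma_q(\bG^{-1})\ge c\sqrt n/k$ with probability at least $0.99$.

\textit{(iii) An arbitrary scaling.} For large $n$, all these events hold together with probability at least $0.9$. Given $\bD_1$, let $S$ index its $n/2$ smallest diagonal entries, and let $d_1$ be the largest of these. Define $T$ and $d_2$ from $\bD_2$ in the same way. Restricting $\bN$ to $S^c\times T^c$ gives
\[
\|\bN\|_F\ge c\,d_1d_2\,n,\qquad\|\bN\|_2\ge c\,d_1d_2(\sqrt n+\mu n).
\]
The matrix $\bN$ differs from $\rho\bD_1\bG\bD_2$ by a matrix of rank at most one. Hence
\[
\sigma_{n-k+1}(\bN)\le\frac{\rho}{\sigma_q(\bD_2^{-1}\bG^{-1}\bD_1^{-1})}
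\le\frac{\rho\,d_1d_2}{\sigma_q((\bG^{-1})_{T,S})}\le\frac{C\rho k\,d_1d_2}{\sqrt n}.
\]
This proves the two displayed bounds.

For the last claim, take $k=\lceil8\varepsilon^2n\rceil\le9\varepsilon^2n\le n/8$. Suppose that $a^K\le c\sqrt n/(\rho\varepsilon^2)$ with $c$ small. On the event above, Lemma~\ref{lem:scalar} shows that $k$ singular values of $\bX_K$ are at most $1/2$, for every scaling. So $\E\inf_\bN\err_K(\bN)^2\ge0.9\,k/(4n)>\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mag}]
We construct two matrices with the same magnitudes that require opposite scalings.

\textit{(i) One block.} Let $L=\lfloor1/(65\varepsilon^2)\rfloor$, and let $\bS$ be the $L\times L$ shift with $S_{i,i+1}=1$. Put
\[
\bQ:=\frac1{\sqrt2}\begin{pmatrix}\bI&\bI\\ \bI&-\bI\end{pmatrix},\qquad
\bC:=\bQ\begin{pmatrix}\bS&\bS^\top\\ \mathbf0&\bI\end{pmatrix}\bQ
=\frac12\begin{pmatrix}\bS+\bS^\top+\bI&\bS-\bS^\top-\bI\\ \bS+\bS^\top-\bI&\bS-\bS^\top+\bI\end{pmatrix}.
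\]
Say that the indices $i$ and $L+i$ lie at \emph{site} $i$, and measure bandwidth in sites. An entry of $\bC$ is $\pm1/2$ if its two sites differ by at most one, and is zero otherwise. Let $\boldsymbol\Xi$ have independent entries uniform on $[47/48,1]$, and set
\[
\bB^+:=\bC\odot\boldsymbol\Xi,\qquad\bB^-:=\bC^\top\odot\boldsymbol\Xi .
\]
These matrices have the same entrywise magnitudes. Both satisfy Assumption~\ref{ass:noise} with $\gamma=96$, and both are almost surely invertible.

\textit{(ii) A large entry of the inverse.} Define
\[
\bP:=\begin{pmatrix}\bI&-\bS^\top\\ \mathbf0&\bI\end{pmatrix},\qquad
\bJ:=\begin{pmatrix}\bS&\mathbf0\\ \mathbf0&\bI\end{pmatrix},\qquad
\bF:=\bP\bQ(\bB^+-\bC)\bQ .
\]
Then $\bP\bQ\bB^+\bQ=\bJ+\bF$. Each line of $\bB^+-\bC$ has at most six nonzero entries, each of size at most $1/96$. Since $\|\bP\|_2\le2$, we get $\|\bF\|_2\le1/8$. The bandwidths of $\bF$ and $\bJ^\top\bF$ are at most $2$ and $3$.

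Let $\bv=\mathbf e_1$ and $\bu=\mathbf e_L$ in $\R^{2L}$. Then $\bJ^\top\bJ=\bI-\bv\bv^\top$, $\bJ^\top\bu=\mathbf0$ and $\bP\bu=\bu$. The vector $\bz:=(\bQ\bB^+\bQ)^{-1}\bu$ thus solves $(\bJ+\bF)\bz=\bu$. Multiplying this equation by $\bu^\top$ and by $\bJ^\top$ gives, respectively,
\[
\bu^\top\bF\bz=1,\qquad\bz=(\bv^\top\bz)\sum_{p\ge0}(-\bJ^\top\bF)^p\bv .
\]
The term $\bu^\top\bF(\bJ^\top\bF)^p\bv$ vanishes unless $2+3p\ge L-1$. Therefore
\[
1\le|\bv^\top\bz|\sum_{p+1\ge L/3}8^{-(p+1)}\le\tfrac87\,2^{-L}\,|\bv^\top\bz| .
\]
The number $\bv^\top\bz$ is half the sum of four entries of $(\bB^+)^{-1}$. So $|(\bB^+)^{-1}_{ji}|\ge2^{L-2}$ for some $j$ at site $1$ and some $i$ at site $L$. The same argument applies to $(\bB^-)^\top=\bC\odot\boldsymbol\Xi^\top$. It gives $|(\bB^-)^{-1}_{j'i'}|\ge2^{L-2}$ for some $j'$ at site $L$ and some $i'$ at site $1$.

\textit{(iii) No common scaling is good.} The entries $B^+_{i'j}$ and $B^+_{ij'}$ have magnitude at least $1/4$, so
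\[
\bigl|(\bB^+)^{-1}_{ji}\,(\bB^-)^{-1}_{j'i'}\,B^+_{i'j}\,B^+_{ij'}\bigr|\ge2^{2L-8}.
\]
This product is unchanged if both blocks are scaled by the same diagonal pair. The scaled blocks $\bar\bB^\pm$ have equal Frobenius norms, and hence
\begin{equation}
\label{eq:block}
\min_\pm\sigma_{2L}(\bar\bB^\pm)\le2^{4-L}\|\bar\bB^+\|_F .
\end{equation}

\textit{(iv) Many blocks.} Let $(\bM^+,\bM^-)$ be the direct sums of $b$ independent copies of $(\bB^+,\bB^-)$, so that $n=2Lb$. A magnitude rule applies the same diagonal pair to both matrices. At least $b/2$ scaled blocks have squared Frobenius norm at most $4L\|\bN^+\|_F^2/n$. By~\eqref{eq:block}, one of the two matrices $\bN^\pm/\|\bN^\pm\|_F$ has at least $b/4=n/(8L)$ singular values that are at most $2^{5-L}\sqrt{L/n}$.

If $a^K\le2^{L-6}\sqrt{n/L}$, these singular values are at most $1/2$ after $K$ steps. Then, almost surely,
\[
\err_K(\bN^+)^2+\err_K(\bN^-)^2\ge\frac1{32L}>2\varepsilon^2 .
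\]
Take expectations, and note that $\log_a(2^{L-6}/\sqrt L)\ge c\,\varepsilon^{-2}$ for small $\varepsilon$.
\end{proof}

\section{Limitations}

Our upper bounds are existence results. The scaling may depend on the realized matrix and on $t$, $k$ or $\varepsilon$, and its entries may span a wide range. For rectangular matrices the proof works on a square submatrix and makes the other lines small. We do not show that the scaling can be found cheaply enough for use in training, and we report no experiments.

The error $\err_K$ is measured against the polar factor of the scaled matrix. It is the finite-step term in the error decomposition of~\cite{muoneq}, and we do not bound the preconditioning bias in that decomposition. Assumption~\ref{ass:noise} allows an arbitrary underlying matrix but requires independent continuous noise, so it does not cover general correlated gradient noise. All iterations are analyzed in exact arithmetic. Whether the factor $\log(\e r/k)$ in Theorem~\ref{th:main} is necessary remains open.

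\end{document}
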